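\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbT}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathrm e}
\newcommand{\I}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Fourier frames and analytic functions:\\ the exact rate of regularized approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximations in a redundant frame are computed by discarding the eigenvalues of the Gram matrix below a threshold $\epsilon$. Adcock and Huybrechs bounded the resulting error by a best approximation error with a penalty on the coefficients. For Fourier frames on Lipschitz domains they deduced superalgebraic convergence down to $\sqrt\epsilon$. We determine the exact geometric rate for these frames, in every dimension and on every compact set satisfying a cone condition. The role of the Bernstein ellipses is played by the sublevel sets of the solution of a plurisubharmonic obstacle problem. If the degree $n$ grows in proportion to $\log(1/\epsilon)$, then the highest level to which a function continues holomorphically determines the limit superior of the $n$th root of its error, down to the floor $\sqrt\epsilon$. The same sets characterize the rates attainable with bounded coefficients. For the classes of bounded holomorphic functions on these sets, the regularized space is optimal among all spaces of its dimension, up to a power of $n$. As a consequence of the theory, a function holomorphic within distance $a$ of an \emph{arbitrary} measurable subset of the torus has error $O(\E^{-sn}+\sqrt\epsilon)$ for every $s<a$. This is the rate of an ordinary Fourier series, and the constant does not depend on the geometry. For an interval we give all rates in terms of elliptic integrals.
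\end{abstract}

\paragraph{Keywords} frames, Fourier extension, truncated singular value decomposition, Bernstein--Walsh theorem, extremal functions, Kolmogorov widths

\paragraph{AMS subject classifications} 42C15, 41A25, 41A27, 32U35, 65T40

\section{Introduction}

A good frame is often much easier to find than a good basis, but its finite subsets are close to being linearly dependent. Adcock and Huybrechs \cite{AH} showed that this does not prevent accurate computation. After regularization, the error is controlled by how well the target can be approximated \emph{with small coefficients}. This is a different problem from that of best approximation, and the classical theorems do not solve it. For polynomials on an interval, Bernstein's theorem says that the rate of convergence is fixed by the largest ellipse in which the function is holomorphic. The purpose of this paper is to prove the corresponding theorem for regularized approximation in the principal example of \cite{AH}, the Fourier frame on an irregular domain.

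\subsection{Fourier frames and regularized projections}

Let $\Omega$ be a subset of positive measure of the torus $\bbT=(\bbR/2\pi\bbZ)^d$. The functions $\phi_k(x)=(2\pi)^{-d/2}\E^{\I k\cdot x}$, $k\in\bbZ^d$, form a tight frame for $L^2(\Omega)$. Let
\[
H_n=\operatorname{span}\{\phi_k: -n\le k_1,\dots,k_d\le n\},\qquad n\ge1 .
\]
We write $\|\cdot\|$ and $\|\cdot\|_{\bbT}$ for the norms of $L^2(\Omega)$ and $L^2(\bbT)$. For $p\in H_n$, the number $\|p\|_{\bbT}$ is the Euclidean norm of the coefficient vector of $p$.\footnote{In \cite{AH} the box is $(-1,1)^d$, so lengths there must be multiplied by $\pi$. The number $N$ of frame elements is $(2n+1)^d$ here and $(2n)^d$ there.}

Let $H_n^\epsilon\subseteq H_n$ be spanned by the functions whose coefficient vectors are eigenvectors of the Gram matrix with eigenvalue larger than $\epsilon$. The truncated singular value decomposition (SVD) computes the orthogonal projection $\cP_n^\epsilon f$ of $f$ onto $H_n^\epsilon$. Denote its coefficient vector by $\bm c_n^\epsilon$. It will be convenient to measure the threshold by the number $t$ such that $\sqrt\epsilon=\E^{-nt}$, and to put
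\begin{equation}\label{E}
E_n(f,t)=\min_{p\in H_n}\left\{\|f-p\|+\E^{-nt}\|p\|_{\bbT}\right\}.
\end{equation}
The main theorems of \cite[\S5.3]{AH} state that
\begin{equation}\label{AHbounds}
\|f-\cP^\epsilon_nf\|\le E_n(f,t),\qquad \sqrt\epsilon\,\|\bm c_n^\epsilon\|\le E_n(f,t).
\end{equation}

\subsection{Motivations}

For smooth functions on Lipschitz domains, \eqref{AHbounds} gives superalgebraic decay down to $\sqrt\epsilon$. The experiments with analytic functions reported in \cite{AH} show more structure than this. The error first follows that of the exact projection, and then may slow down, by an amount that depends on the function. Meanwhile the coefficients grow and then shrink again. Several questions arise. What is the actual rate, and which property of $f$ determines it? Is the bound \eqref{AHbounds} attained? Does an irregular geometry slow the convergence? Could some other method do better with the same number of degrees of freedom, or with the same data?

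\subsection{Overview and main results}

All four questions are answered by one family of functions. For $z=x+\I y\in\bbC^d$, write $|y|_1=\sum_j|y_j|$, and regard $\Omega$ as a periodic subset of $\bbR^d$. For $t>0$ define
\begin{equation}\label{Vdef}
\begin{gathered}
\cU_t=\{u \text{ plurisubharmonic on }\bbC^d:\ u\le0\text{ on }\Omega,\ \ u(z)\le t+|y|_1\text{ on }\bbC^d\},\\
V_t=\sup_{u\in\cU_t}u,\qquad D_t(R)=\{V_t<R\},\qquad D_t=D_t(t).
\end{gathered}
\end{equation}
The obstacle $t+|y|_1$ expresses the constraint on the coefficients. Let $R_f(t)$ be the largest $R\le t$ such that $f$ has a periodic holomorphic extension to $D_t(R)$. Except in \eqref{introfree} below, we assume that $\Omega$ is compact and satisfies a cone condition. Compact Lipschitz domains are included.

Our main result is Theorem~\ref{t:rate}. For every $f\in L^2(\Omega)$ and $t>0$, with $\sqrt\epsilon=\E^{-nt}$,
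\begin{equation}\label{intromain}
\limsup_{n\to\infty}\left(\|f-\cP_n^\epsilon f\|+\sqrt\epsilon\right)^{1/n}=\E^{-R_f(t)} .
\end{equation}
The quantity $E_n(f,t)$ has the same rate, so the first bound in \eqref{AHbounds} is sharp on this scale for each individual function. Wherever $R_f$ is strictly increasing, the coefficients grow at the rate $\E^{n(t-R_f(t))}$, in the same sense. These upper limits are limits when the nearest singularities are poles that can be removed by a trigonometric polynomial factor.

In \S\ref{s:bounded} we identify the best geometric rate that can be attained with \emph{bounded} coefficients. It is
\[
\tau_f=\sup\{t: f\text{ extends holomorphically to }D_t\}
\]
(Theorem~\ref{t:bounded}). The set $D_t$ always lies within distance $t$ of $\Omega$. This leads to an estimate that needs no regularity of $\Omega$ at all (Theorem~\ref{t:free}). If $f$ is holomorphic and $|f|\le1$ within distance $a$ of $\Omega$ in $\bbC^d/2\pi\bbZ^d$, and $0<s<a$, then
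\begin{equation}\label{introfree}
\|f-\cP_n^\epsilon f\|\le C(d,a,s)\left(\E^{-sn}+\sqrt\epsilon\right)\qquad\text{for all }n\text{ and }\epsilon .
\end{equation}
Thus the rate known for Fourier series of periodic functions survives both the geometry and the regularization. On no domain with the cone condition can the exponent be improved beyond $a+O(a^2)$ as $a\to0$.

In \S\ref{s:optimal} we show that truncation is optimal for the bounded holomorphic functions on $D_t(R)$, up to a power of $n$. No space of the same dimension as $H_n^\epsilon$ approximates this class better. No algorithm recovers it better from frame coefficients with noise of size $\E^{-n(t+R)}$. These estimates are not asymptotic. Finally, \S\ref{s:examples} computes $V_t$ for an interval, describes the rise and fall of the coefficients, and transfers the rate theorem to some other frames.

\subsection{Relation to existing work}

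The geometric convergence of the \emph{exact} Fourier extension on an interval was established in \cite{Huy,AHres}, and its pointwise convergence in \cite{WCH}. For the regularized version, Adcock, Huybrechs and Mart\'in-Vaquero \cite{AHM} proved geometric decay until a breakpoint and superalgebraic decay afterwards. Their geometric bound reaches the floor only for functions holomorphic in a sufficiently large region. Adcock and Shadrin \cite{AS} proved results of a similar kind for polynomial frames. Windows whose shape depends on the degree are a known way to obtain rapidly convergent extensions \cite{Boyd,Platte}. We are not aware of an earlier exact rate beyond the breakpoint, or of an inverse theorem, even for an interval.

Our tools are classical. The function $V_t$ is a weighted extremal function in the sense of Siciak \cite{Siciak}; see also \cite{SaffTotik}. The direct and inverse estimates in \S\ref{s:rate} adapt the $\bar\partial$ proof of the Bernstein--Walsh--Siciak theorem, which is described in \cite{Lev}. That argument loses algebraic factors, and a further step is needed to obtain bounded coefficients. The continuity of $V_t$ is proved by B\l ocki's translation argument (see \cite{BB}). The comparison function behind \eqref{introfree} is the exponent of the Kaiser--Bessel and `exponential of semicircle' windows \cite{BMK}.

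Related potential theory has been used for the \emph{spectra} of such matrices. Elliptic integrals like those of \S\ref{s:examples} occur in Slepian's analysis of the prolate matrix \cite{Slepian}. Finski \cite{Finski} describes exponentially small eigenvalues of Toeplitz operators by plurisubharmonic envelopes, and Shah and Urschel \cite{SU} find the exponential rate of the condition number of Fourier submatrices. The asymptotics of widths of holomorphic classes are known by work of Zakharyuta and Nivoche; see \cite{BN}. The point of \S\ref{s:optimal} is that the truncated SVD attains these widths.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}

Let $X=\bbC^d/2\pi\bbZ^d$. We identify sets and functions on $X$ with periodic ones on $\bbC^d$. Distances are Euclidean. We abbreviate plurisubharmonic to psh, and use the elementary properties of such functions \cite{Klimek}.

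Except in Theorem~\ref{t:free}, $\Omega\subseteq\bbT$ is compact, nonempty and satisfies the following \emph{cone condition}. There is a constant $\Lambda$ such that, for each $x\in\Omega$, some real matrix $A$ satisfies
\begin{equation}\label{cone}
x+A[0,1]^d\subseteq\Omega,\qquad \|A\|,\ \|A^{-1}\|\le\Lambda .
\end{equation}
Compact Lipschitz domains and finite unions of closed cubes have this property. Unless we say otherwise, positive constants $C,c$ depend only on $d$, $\Omega$ and an upper bound $t_0\ge1$ for $t$.

\subsection{The extremal function}

Since $|y|_1\in\cU_t$, we have $|y|_1\le V_t\le t+|y|_1$ and $V_t=0$ on $\Omega$. The class $\cU_t$ is invariant under translation by periods and under $z\mapsto\bar z$. Hence $V_t$ is a function on $X$ and is even in $y$. Taking convex combinations with $|y|_1$ gives
\begin{equation}\label{concave}
\frac st\,V_t+\Big(1-\frac st\Big)|y|_1\le V_s\le V_t,\qquad 0<s<t .
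\end{equation}

\begin{lemma}\label{l:V}
The following hold for $0<t\le t_0$.
\begin{itemize}
\item[(i)] $V_t(z)\ge\min\{t,\dist(z,\Omega)\}$.
\item[(ii)] $|V_t(z+h)-V_t(z)|\le\omega(|h|)$, where $\omega(r)=C(\sqrt{tr}+r)$. In particular, $V_t$ is continuous and belongs to $\cU_t$.
\item[(iii)] For $0<R\le t$, every component of $D_t(R)$ meets $\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Given $z^0=x^0+\I y^0$, let $\delta=\min\{t,\dist(x^0,\Omega)\}$ and
\[
u(z)=\re\sqrt{\zeta},\qquad \zeta=\delta^2-\sum_j(z_j-x^0_j)^2,
\]
where the root has nonnegative real part. The function $\re\sqrt\zeta$ is subharmonic on $\bbC$: it is continuous, and away from $0$ it is locally a maximum of two harmonic functions. So $u$ is psh. It vanishes on $\Omega$, where $\zeta\le0$. Put $\xi=x-x^0$ and $b=\delta^2+|y|^2$. Then $\zeta=b-|\xi|^2-2\I\,\xi\cdot y$, so $|\zeta|\le b+|\xi|^2$ and $u^2=(|\zeta|+\re\zeta)/2\le b$. Thus $u\in\cU_t$. Finally, $u(z^0)=(\delta^2+|y^0|^2)^{1/2}\ge\min\{t,\dist(z^0,\Omega)\}$.

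(ii) Let $u\in\cU_t$, $x\in\Omega$ and $r=\min\{t,1\}$, and take $A$ from \eqref{cone}. The function $v(\zeta)=u(x+rA\zeta)$ is at most $Ct$ when all $|\zeta_j|\le2$, and is nonpositive on $[0,1]^d$. Let $g$ be the Green function of $\bbC\setminus[0,1]$ with pole at infinity, scaled so that $g\ge1$ on the circle of radius $2$. The maximum principle, applied to one variable at a time, gives
\[
v(\zeta)\le Ct\sum_jg(\zeta_j)\le Ct|\zeta|^{1/2},\qquad |\zeta|\le1 .
\]
Hence $u(x+h)\le\omega(|h|)$ for $|h|\le r/\Lambda$. For larger $|h|$ the same bound follows from $u\le t+|y|_1$. We may assume that $\omega(|h|)\ge|\im h|_1$. Then $u(\cdot+h)-\omega(|h|)\in\cU_t$, so $V_t(z+h)-\omega(|h|)\le V_t(z)$. Exchanging the two points proves the estimate. A continuous supremum of psh functions is psh.

(iii) Suppose that a component $G$ does not meet $\Omega$. Since $V_t=R$ on $\partial G$, the function equal to $\max\{V_t,R\}=R$ on $G$ and to $V_t$ elsewhere is psh. It belongs to $\cU_t$ and exceeds $V_t$ on $G$, which is impossible.
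\end{proof}

We say that $f\in L^2(\Omega)$ \emph{extends} to an open set $D$, $\Omega\subset D\subseteq X$, if it agrees almost everywhere on $\Omega$ with a holomorphic function on $D$. By (iii) and \eqref{cone}, each component of $D_t(R)$ contains an open subset of $\bbT$ lying in $\Omega$. Extensions to $D_t(R)$ are therefore unique. Define
\[
R_f(t)=\sup\{R\in(0,t]: f\text{ extends to }D_t(R)\},\qquad \tau_f=\sup\{t>0:R_f(t)=t\},
\]
with $\sup\emptyset=0$. By uniqueness, the first supremum is attained if it is positive. By (i), this happens exactly when $f$ is analytic on $\Omega$. From \eqref{concave} we obtain
\begin{equation}\label{Rmono}
R_f(s)\le R_f(t)\le\frac ts\,R_f(s),\qquad 0<s<t .
\end{equation}
Consequently $R_f$ is continuous, and $R_f(t)=t$ if and only if $t\le\tau_f$.

\subsection{Two estimates for trigonometric polynomials}

The first estimate limits the growth of an element of $H_n$. The second constructs elements of $H_n$.

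\begin{lemma}\label{l:BW}
For $p\in H_n$ and $z\in X$,
\[
|p(z)|\le Cn^d\left(\|p\|+\E^{-nt}\|p\|_{\bbT}\right)\E^{nV_t(z)} .
\]
\end{lemma}

\begin{proof}
Let $p\ne0$ and $S=\max\{\sup_\Omega|p|,\ \E^{-nt}\sup_{\bbT}|p|\}$. The maximum principle gives $|p(z)|\le\E^{n|y|_1}\sup_{\bbT}|p|$. Hence $n^{-1}\log(|p|/S)\in\cU_t$, and $|p|\le S\E^{nV_t}$. It remains to bound $S$.

If $S=\E^{-nt}\sup_\bbT|p|$, then $S\le Cn^{d/2}\E^{-nt}\|p\|_\bbT$ by the Cauchy--Schwarz inequality. Otherwise $S=|p(x)|$ for some $x\in\Omega$. By Lemma~\ref{l:V}(ii), $|p|\le CS$ on the complex ball of radius $n^{-2}$ about $x$. Cauchy's estimate then gives $|p|\ge S/2$ on the ball of radius $cn^{-2}$. This ball meets $\Omega$ in a set of measure at least $cn^{-2d}$, so $S\le Cn^d\|p\|$.
\end{proof}

We use H\"ormander's theorem \cite[Thm.~4.4.2]{Hor} in the following form. Let $\varphi$ be psh on a pseudoconvex open subset of $\bbC^d$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form there with $\int|g|^2\E^{-\varphi}<\infty$. Then $\bar\partial v=g$ has a solution satisfying
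\begin{equation}\label{hor}
\int|v|^2\E^{-\varphi}(1+|w|^2)^{-2}\le\int|g|^2\E^{-\varphi}.
\end{equation}

\begin{lemma}\label{l:dbar}
Let $U\in\cU_t$ be continuous and periodic, and let $\Sigma=\{z\in X:|y|_1\le t_0\}$. Suppose that $\chi$ is smooth and supported in $\Sigma$, and that $f$ is holomorphic near the support of $\chi$. Then there exists $p\in H_n$ with
\begin{equation}\label{dbar}
\int_\Sigma|p-\chi f|^2\E^{-2nU}\le C\int_\Sigma|f|^2|\nabla\chi|^2\E^{-2nU}.
\end{equation}
\end{lemma}

\begin{proof}
The coordinates $w_j=\E^{\I z_j}$ identify $X$ with the pseudoconvex set $(\bbC\setminus\{0\})^d$. Apply \eqref{hor} with $\varphi=2nU$ and $g=f\bar\partial\chi$. Then $p=\chi f-v$ is holomorphic on $X$. On the compact set $\Sigma$, the change of coordinates and the factor $(1+|w|^2)^{-2}$ affect only the constant. This proves \eqref{dbar}. Since $U\le t+|y|_1$, we also have
\[
\int|p|^2\,(1+|w|^2)^{-2}\prod_j\max\{|w_j|,|w_j|^{-1}\}^{-2n}<\infty .
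\]
By Parseval's identity in the angular variables, every monomial $w^k$ in the Laurent series of $p$ satisfies the same condition. Integrability at $w_j=0$ requires $k_j>-n-1$, and integrability at $w_j=\infty$ requires $k_j<n+1$. Hence $p\in H_n$.
\end{proof}

\section{The convergence rate of the regularized projection}\label{s:rate}

\subsection{Direct and inverse estimates}

\begin{proposition}\label{p:direct}
Let $0<R\le t\le t_0$, and let $f$ be holomorphic with $|f|\le1$ on $D_t(R)$. For each $n$ there exists $p\in H_n$ such that
\[
\sup_\Omega|f-p|+\E^{-nt}\sup_\bbT|p|\le Cn^{2d+2}\E^{-nR}.
\]
\end{proposition}

\begin{proof}
If $R\le4/n$, take $p=0$. Otherwise choose $r=cn^{-2}$ so that $\omega(r)\le1/n$. Let $\chi$ be the indicator function of $\{V_t<R-2/n\}$, mollified at radius $r$. Then $\chi=1$ on $\{V_t<R-3/n\}$, the support of $\chi$ lies in $\{V_t\le R-1/n\}$, and $|\nabla\chi|\le C/r$. Lemma~\ref{l:dbar} with $U=V_t$ gives $p\in H_n$ with
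\[
\int_\Sigma|p-\chi f|^2\E^{-2nV_t}\le Cr^{-2}\E^{-2nR}.
\]
Apply the mean value inequality on the complex ball of radius $r$ about $x\in\bbT$. If $x\in\Omega$, then $V_t\le1/n$ and $\chi=1$ on this ball, so
\[
|f(x)-p(x)|\le Cr^{-d-1}\E^{-nR}.
\]
For any $x\in\bbT$ we have $V_t\le t+1/n$ and $|\chi f|\le1$ on the ball, so $|p(x)|\le1+Cr^{-d-1}\E^{n(t-R)}$. Since $R\le t$, the result follows.
\end{proof}

A holomorphic function on $D_t(R)$ is bounded on $D_t(R')$ for each $R'<R$. Therefore, for every $f\in L^2(\Omega)$,
\begin{equation}\label{Eupper}
E_n(f,t)\le\E^{-nR_f(t)+o(n)} .
\end{equation}

\begin{proposition}\label{p:inverse}
Let $0<R\le t$, and suppose that $p_n\in H_n$ satisfy
\begin{equation}\label{hyp}
\|f-p_n\|+\E^{-nt}\|p_n\|_\bbT\le\E^{-nR+o(n)} .
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{hyp} holds for all large $n$, then $p_n$ converges locally uniformly on $D_t(R)$, and $R_f(t)\ge R$.
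\item[(ii)] If \eqref{hyp} holds along a subsequence, and $R_{qf}(t)\ge R$ for some trigonometric polynomial $q\neq0$, then again $R_f(t)\ge R$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{l:BW}, $|p_{n+1}-p_n|\le\E^{n(V_t-R)+o(n)}$ on $D_t(R)$. These bounds are summable, uniformly on compact subsets. The limit of $p_n$ is holomorphic, and it equals $f$ almost everywhere on $\Omega$.

(ii) Let $g_n$ attain the minimum in $E_n(qf,t)$. By \eqref{Eupper} and (i), $g_n$ converges locally uniformly on $D_t(R)$. Fix $k$ with $q\in H_k$. Along the subsequence, $g_n-qp_n\in H_{n+k}$ satisfies
\[
\|g_n-qp_n\|+\E^{-(n+k)t}\|g_n-qp_n\|_\bbT\le\E^{-nR+o(n)} .
\]
By Lemma~\ref{l:BW} it tends to zero locally uniformly on $D_t(R)$, so $qp_n$ converges locally uniformly there. Every point of $D_t(R)$ is the centre of a small complex disc in $D_t(R)$ whose boundary contains no zero of $q$. The maximum principle on this disc and its nearby translates shows that $p_n$ also converges locally uniformly along the subsequence. The limit extends $f$.
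\end{proof}

\subsection{Analysis of the truncated SVD}

The two propositions determine the rate of $E_n(f,t)$. This does not yet determine the rate of the projection, because \eqref{AHbounds} is only an upper bound. To obtain equality we compare neighbouring thresholds. If the error or the coefficient norm were unexpectedly small, the computed approximation would be too good a competitor in \eqref{E} for a nearby value of $t$.

\begin{theorem}\label{t:rate}
Let $\Omega$ be compact and satisfy \eqref{cone}. Let $f\in L^2(\Omega)$, $t>0$ and $R=R_f(t)$. Suppose that $\epsilon_n^{1/(2n)}\to\E^{-t}$, and write $f_n=\cP_n^{\epsilon_n}f$ and $\bm c_n=\bm c_n^{\epsilon_n}$.
\begin{itemize}
\item[(i)] We have
\[
\limsup_{n\to\infty}\left(\|f-f_n\|+\sqrt{\epsilon_n}\right)^{1/n}
=\limsup_{n\to\infty}\left(E_n(f,t)+\sqrt{\epsilon_n}\right)^{1/n}=\E^{-R}.
\]
If $R>0$, then $f_n$ converges to the extension of $f$ locally uniformly on $D_t(R)$.
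\item[(ii)] We have $\limsup_{n\to\infty}(1+\|\bm c_n\|)^{1/n}\le\E^{t-R}$, with equality if $R_f(s)<R$ for all $s<t$.
\item[(iii)] Suppose that $R=t$, or that $R_{qf}(t)>R$ for some trigonometric polynomial $q\ne0$. Then the equalities asserted in (i) and (ii) hold with $\lim$ in place of $\limsup$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\sqrt{\epsilon_n}=\E^{-nt+o(n)}$, the bounds \eqref{AHbounds} and \eqref{Eupper} give
\begin{equation}\label{quasi}
\|f-f_n\|+\E^{-nt}\|\bm c_n\|\le\E^{o(n)}E_n(f,t)\le\E^{-nR+o(n)} .
\end{equation}
This proves all the upper bounds. Together with Proposition~\ref{p:inverse}(i), it proves the convergence on $D_t(R)$. If $R=t$, the terms $\sqrt{\epsilon_n}$ and $1$ supply the matching lower bounds for every $n$. Assume from now on that $R<t$.

Suppose that, for some $\delta>0$, we have $\|f-f_n\|\le\E^{-n(R+\delta)}$ for all large $n$. By \eqref{quasi},
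\[
\|f-f_n\|+\E^{-n(t+\delta)}\|\bm c_n\|\le\E^{-n(R+\delta)+o(n)} .
\]
Proposition~\ref{p:inverse}(i) gives $R_f(t+\delta)\ge R+\delta$. However, \eqref{Rmono} gives $R_f(t+\delta)\le R+\delta R/t<R+\delta$. This contradiction proves the lower bound for the error. The lower bound for $E_n(f,t)$ then follows from \eqref{quasi}.

Next assume that $R_f(s)<R$ for all $s<t$, so that in particular $R>0$. Suppose that $\|\bm c_n\|\le\E^{n(t-R-\delta)}$ for all large $n$, where $0<\delta<t-R$. Then
\[
\|f-f_n\|+\E^{-n(t-\delta)}\|\bm c_n\|\le\E^{-nR+o(n)} ,
\]
and so $R_f(t-\delta)\ge R$. This contradiction proves (ii).

For (iii), suppose that one of the two inequalities just excluded holds along a subsequence. We are free to decrease $\delta$. By \eqref{Rmono} applied to $qf$, we may therefore assume that $R_{qf}(t+\delta)\ge R+\delta$ and $R_{qf}(t-\delta)\ge R$. Proposition~\ref{p:inverse}(ii) now yields the same contradictions.
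\end{proof}

\begin{remark}
The only property of $f_n$ used in this proof is \eqref{quasi}. The theorem therefore applies to every method that attains the minimum in \eqref{E} up to a subexponential factor. One example is Tikhonov regularization. If a method penalizes the coefficients with weight $\epsilon$ rather than $\sqrt\epsilon$, then $t$ should be defined by $\epsilon=\E^{-nt}$.
\end{remark}

\section{Approximation with bounded coefficients}\label{s:bounded}

In practice $\epsilon$ is fixed and $n$ increases. For this purpose Proposition~\ref{p:direct} is not enough, since its algebraic factor also multiplies the floor $\sqrt\epsilon$. We now remove that factor from the coefficients.

\subsection{The best rate}

The key fact is that the regions $D_t$ expand strictly with $t$, including where they meet the real torus.

\begin{lemma}\label{l:nest}
If $0<s<t$, then the closure of $D_s$ is a compact subset of $D_t$.
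\end{lemma}

\begin{proof}
Compactness follows from $V_s\ge|y|_1$. Let $z^0=x^0+\I y^0$ satisfy $V_t(z^0)\ge t$. We must show that $V_s\ge s$ near $z^0$. If $y^0\neq0$, then \eqref{concave} gives $V_s(z^0)>s$, and continuity suffices.

Let $y^0=0$, so that $V_t(x^0)=t$. Choose $r>0$ with $t'=t-\omega(3r)>s$. Let $\varrho$ be a smooth probability density on $\bbR^d$ supported in $|h|\le r$, and put
\[
W(z)=\max_{h\in\bbR^d,\ |h|\le2r}V_t(z+h),\qquad U(z)=\int_{\bbR^d}W(z+h)\varrho(h)\,\mathrm dh-\omega(3r).
\]
Then $U$ is continuous and even in $y$, and $U\in\cU_{t'}$ by Lemma~\ref{l:V}(ii). Moreover $U(x)=t'$ for real $x$ with $|x-x^0|\le r$. Because of the convolution, the Hessian of $U$ with respect to $x$ is bounded in norm on $|y|\le1$, say by $M$.

For a real unit vector $e$, the function $\zeta\mapsto U(x+\zeta e)$ is subharmonic. Its second derivative in the imaginary direction is therefore at least $-M$ in the sense of distributions. Thus $b\mapsto U(x+\I be)+Mb^2/2$ is convex on $(-1,1)$. It is also even, so its minimum is at $b=0$. We conclude that
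\[
V_{t'}(x+\I y)\ge U(x+\I y)\ge t'-M|y|^2/2,\qquad |x-x^0|\le r,\quad |y|<1 .
\]
By \eqref{concave}, at these points $V_s\ge s-M|y|^2/2+(1-s/t')|y|_1$. This is at least $s$ when $|y|$ is small.
\end{proof}

\begin{theorem}\label{t:bounded}
Let $\Omega$ be compact and satisfy \eqref{cone}, and let $0<s<t$. There is a constant $C=C(\Omega,s,t)$ with the following property. If $f$ is holomorphic with $|f|\le1$ on $D_t$, then for each $n$ some $p_n\in H_n$ satisfies
\begin{equation}\label{bounded}
\sup_\Omega|f-p_n|\le C\E^{-sn},\qquad\|p_n\|_\bbT\le C .
\end{equation}
Furthermore, for any $f\in L^2(\Omega)$, each of the following statements is true for $0<s<\tau_f$ and false for $s>\tau_f$:
\begin{itemize}
\item[(a)] there are $p_n\in H_n$ with $\|f-p_n\|=O(\E^{-sn})$ and $\|p_n\|_\bbT=O(1)$;
\item[(b)] $\|f-\cP_n^\epsilon f\|=O(\E^{-sn}+\sqrt\epsilon)$, uniformly in $n$ and $\epsilon$.
\end{itemize}
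\end{theorem}

\begin{proof}
Fix $s<t_1<t_2<t$ and let $\theta=t_1/t_2$. By Lemma~\ref{l:nest} there is a smooth $\chi$ with $0\le\chi\le1$, compactly supported in $D_t$, and equal to $1$ on $D_{t_2}$. Let
\[
U=\theta V_{t_2}+(1-\theta)|y|_1\in\cU_{t_1}.
\]
Wherever $\nabla\chi\ne0$, we have $U\ge t_1+(1-\theta)|y|_1$. Lemma~\ref{l:dbar} therefore gives $p_n\in H_n$ with
\begin{equation}\label{gain}
\int_\Sigma|p_n-\chi f|^2\E^{-2nU}\le C\E^{-2nt_1}\int_{\bbR^d}\E^{-2n(1-\theta)|y|_1}\,\mathrm dy\le Cn^{-d}\E^{-2nt_1}.
\end{equation}
On balls of a fixed small radius about the points of $\Omega$, we have $\chi=1$ and $U\le t_1-s$. The mean value inequality on these balls gives the first bound in \eqref{bounded}.

For the second bound consider the slab $\{z\in X:|y|_1\le1/n\}$. Its volume is a constant times $n^{-d}$, and $U\le t_1+1/n$ on it. By \eqref{gain} and $|\chi f|\le1$, the integral of $|p_n|^2$ over the slab is at most $Cn^{-d}$. On the other hand, if $p_n=\sum_kc_k\phi_k$, then
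\[
\int_\bbT|p_n(x+\I y)|^2\,\mathrm dx=\sum_k|c_k|^2\E^{-2k\cdot y}\ge\E^{-2}\|p_n\|_\bbT^2,\qquad |y|_1\le1/n .
\]
Hence $\|p_n\|_\bbT\le C$.

If $s<\tau_f$, choose $t$ between them. Then $f$ is bounded on $D_t$ by Lemma~\ref{l:nest}, so (a) holds. Statement (a) implies (b) by \eqref{AHbounds}. Finally, if (b) holds, take $\sqrt{\epsilon_n}=\E^{-sn}$ in Theorem~\ref{t:rate}(i). This gives $R_f(s)=s$, and so $s\le\tau_f$.
\end{proof}

\begin{remark}
The example bounds in \cite{AH} are obtained by truncating one fixed coefficient sequence. Theorem~\ref{t:bounded} cannot be proved in that way. Suppose that $d=1$ and that the symmetric partial sums of $\sum_kc_k\phi_k$ converge geometrically to $f$ in $L^2(\Omega)$. Then $\|c_n\phi_n+c_{-n}\phi_{-n}\|$ decays geometrically. Since $\phi_n$ and $\phi_{-n}$ are asymptotically orthogonal on $\Omega$, so do $c_n$ and $c_{-n}$. Thus $f$ must be analytic on the whole torus. In particular, no dual frame expansion converges geometrically for other analytic functions on $\Omega$.
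\end{remark}

\subsection{Arbitrary geometries}

\begin{theorem}\label{t:free}
Let $0<s<a$. There is a constant $C=C(d,a,s)$ with the following property. Let $\Omega\subseteq\bbT$ be any measurable set of positive measure, and let $f$ be holomorphic with $|f|\le1$ on $\{z\in X:\dist(z,\Omega)<a\}$. Then, for all $n\ge1$ and $\epsilon>0$,
\[
\|f-\cP^\epsilon_nf\|\le C\left(\E^{-sn}+\sqrt\epsilon\right),\qquad\|\bm c_n^\epsilon\|\le C\left(1+\E^{-sn}/\sqrt\epsilon\right).
\]
\end{theorem}

\begin{proof}
Let $t=(s+a)/2$. Fix a partition of $\bbT$ into congruent cubes of diameter less than $a-t$, and let $\Omega'$ be the union of the closed cubes that meet $\Omega$. This set satisfies \eqref{cone}. By Lemma~\ref{l:V}(i), its region $D_t$ lies within distance $t$ of $\Omega'$, hence within distance $a$ of $\Omega$. Apply \eqref{bounded} on $\Omega'$, and then \eqref{AHbounds} on $\Omega$. Only finitely many sets $\Omega'$ can occur, so the constant is independent of $\Omega$.
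\end{proof}

If $\Omega$ lies at distance at least $a$ from the boundary of the box $(-\pi,\pi)^d$, the hypothesis imposes no periodicity on $f$. The next result compares $\tau_f$ with the distance to the singularities, and shows that the exponent in Theorem~\ref{t:free} is sharp to first order.

\begin{proposition}\label{p:sharp}
Let $\Omega$ be compact and satisfy \eqref{cone}. Let $a_f$ be the supremum of all $a$ such that $f$ extends to $\{\dist(\cdot,\Omega)<a\}$. Then
\[
a_f\le\tau_f,\qquad\min\{\tau_f,1\}\le Ca_f .
\]
If $\Omega$ contains a real ball of radius $r$, then for each $0<a<r$ there is an $f$ with $a_f=a$ and $\tau_f\le a/(1-a/r)$.
\end{proposition}

\begin{proof}
The first inequality follows from Lemma~\ref{l:V}(i). For $t\le1$, Lemma~\ref{l:V}(ii) shows that $D_t$ contains all points within distance $ct$ of $\Omega$. This proves the second.

Translate $\Omega$ so that the ball is centred at $0$, and take $f(z)=1/(\E^{\I z_1}-\E^{-a})$. Then $a_f=a$. The function $V_t(\zeta,0,\dots,0)-\im\zeta$ is subharmonic and at most $t$ in the upper half-plane, and it vanishes on $[-r,r]$. The harmonic measure of $\bbR\setminus[-r,r]$ at $\I a$ is at most $a/r$. Hence
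\[
V_t(\I a,0,\dots,0)\le a+ta/r .
\]
For $t>a/(1-a/r)$ this point lies in $D_t$. An extension $F$ of $f$ to $D_t$ would satisfy $(\E^{\I z_1}-\E^{-a})F=1$ there, by uniqueness, which is impossible.
\end{proof}

\section{Optimality of the truncated SVD}\label{s:optimal}

Truncation can reduce the convergence rate, but it also reduces the dimension of the approximation space. We now show that the retained degrees of freedom are used optimally. Let $\cB(t,R)$ be the class of holomorphic functions with $|f|\le1$ on $D_t(R)$. Its Kolmogorov width $d_m$ is the infimum, over all $m$-dimensional subspaces of $L^2(\Omega)$, of the worst-case distance from $\cB(t,R)$ to the subspace.

\begin{theorem}\label{t:optimal}
Let $\Omega$ be compact and satisfy \eqref{cone}. Let $n\ge1$, $0<R\le t\le t_0$, $\sqrt\epsilon=\E^{-nt}$ and $m=\dim H_n^\epsilon$. The following hold with constants depending only on $\Omega$ and $t_0$.
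\begin{itemize}
\item[(i)] We have
\[
cn^{-3d}\E^{-nR}\le d_m\le\sup_{f\in\cB(t,R)}\|f-\cP_n^\epsilon f\|\le Cn^{2d+2}\E^{-nR}.
\]
\item[(ii)] Suppose that the vector of inner products $\langle f,\phi_k\rangle$, $\max_j|k_j|\le n$, is known with an error of Euclidean norm at most $\eta=\E^{-n(t+R)}$. Then the truncated SVD has worst-case error at most $Cn^{2d+2}\E^{-nR}$ on $\cB(t,R)$. Every method using these data, linear or not, has worst-case error at least $cn^{-3d}\E^{-nR}$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bound in (i) follows from Proposition~\ref{p:direct} and \eqref{AHbounds}. The linear map from the data to $\cP_n^\epsilon f$ has norm at most $1/\sqrt\epsilon$ \cite[\S5.3]{AH}. Since $\eta/\sqrt\epsilon=\E^{-nR}$, the upper bound in (ii) follows as well.

For the lower bounds we enlarge $H_n^\epsilon$ by one dimension. Every $p\in H_n^\epsilon$ satisfies $\sqrt\epsilon\|p\|_\bbT\le\|p\|$, so Lemma~\ref{l:BW} gives
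\begin{equation}\label{BWeps}
|p|\le Cn^d\|p\|\E^{nV_t}.
\end{equation}
Suppose first that $m\ge1$. The operator $p\mapsto\cP_n^\epsilon(\E^{\I z_1}p)$ on $H_n^\epsilon$ has a unit eigenvector $p_0$, with an eigenvalue $\lambda$ of modulus at most $1$. Thus $p_1=(\E^{\I z_1}-\lambda)p_0$ is orthogonal to $H_n^\epsilon$. The set of $x\in\bbT$ with $|\E^{\I x_1}-\lambda|<\delta$ has measure at most $C\delta$, and $|p_0|\le Cn^d$ on $\Omega$. For $\delta=cn^{-2d}$, this set therefore carries at most half of $\|p_0\|^2$. It follows that $\|p_1\|\ge cn^{-2d}$. If $m=0$, take $p_1=1$ instead.

In either case $H'=H_n^\epsilon\oplus\operatorname{span}\{p_1\}$ has dimension $m+1$. Since $|\E^{\I z_1}|\le\E^{t_0}$ on $D_t(R)$, we obtain from \eqref{BWeps} that
\[
\sup_{D_t(R)}|g|\le Cn^{3d}\E^{nR}\|g\|,\qquad g\in H' .
\]
So $\cB(t,R)$ contains the ball of $H'$ of radius $\rho=cn^{-3d}\E^{-nR}$, where we may take $c\le1$. Every $m$-dimensional subspace is orthogonal to some element of $H'$ of norm $\rho$. This proves (i).

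Finally, let $g=\rho p_1/\|p_1\|$. Because $g$ is orthogonal to $H_n^\epsilon$, only eigenvalues at most $\epsilon$ contribute to its data. These data therefore have norm at most $\sqrt\epsilon\rho\le\eta$. The zero vector is thus admissible data for both $g$ and $-g$, and any method has error at least $\rho$ for one of them.
\end{proof}

Adcock and Huybrechs suggested that function-dependent thresholds could be beneficial \cite[\S7]{AH}. For the classes above, part (ii) identifies a threshold that is optimal up to algebraic factors, namely $\epsilon=\eta^{2t/(t+R)}$. This is smaller than the noise level when $R<t$. When $R=t$ it equals $\eta$, and the error is about $\sqrt\eta$. In that case the square-root loss of accuracy is a property of the data, and no other reconstruction avoids it.

\section{Examples}\label{s:examples}

\subsection{An interval}

Let $d=1$ and $\Omega=[-\alpha,\alpha]$, with $0<\alpha<\pi$. In the notation of \cite{AH}, $\alpha=\pi/T$. For $\alpha<\beta\le\pi$ put
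\begin{equation}\label{tbeta}
t(\beta)=\int_\alpha^\beta\sqrt{\frac{\cos x-\cos\beta}{\cos\alpha-\cos x}}\,\mathrm dx .
\end{equation}
This function increases continuously and strictly from $0$ to $t_*=t(\pi)=2\log\cot(\alpha/4)$.

\begin{proposition}\label{p:interval}
If $t=t(\beta)$, then for $\im z\ge0$,
\begin{equation}\label{V1}
V_t(z)=\im\int_\alpha^zQ(\zeta)\,\mathrm d\zeta,\qquad Q(\zeta)=\sqrt{\frac{\cos\zeta-\cos\beta}{\cos\zeta-\cos\alpha}},
\end{equation}
where the root is principal and the path lies in the upper half-plane. For $t\ge t_*$,
\begin{equation}\label{Vstar}
V_t(z)=\log\big|\xi+\sqrt{\xi^2-1}\big|,\qquad\xi=\frac{2\cos z-1-\cos\alpha}{1-\cos\alpha},
\end{equation}
with the root chosen to make this nonnegative. If $s<t\le t_*$, then $V_s<V_t$ on $X\setminus\Omega$.
\end{proposition}

\begin{proof}
In the upper half-plane $\cos\zeta\notin[-1,1]$. So $Q$ is holomorphic there, $\re Q>0$, and $Q-1$ decays exponentially as $\im\zeta\to\infty$. The boundary values of $Q$ are real on $\Omega$ and on $S=\{\beta\le|x|\le\pi\}$. They equal $\I|Q|$ on $(\alpha,\beta)$ and $-\I|Q|$ on $(-\beta,-\alpha)$.

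Let $V$ be the right-hand side of \eqref{V1}, extended evenly in $y$. It is continuous and periodic, and $V-|y|$ is bounded. It equals $0$ on $\Omega$, equals $t$ on $S$, and lies between these values on the two gaps. Hence $V\le t+|y|$ by the maximum principle. For $y>0$ we have $\partial_yV=\re Q$. This derivative vanishes on the gaps, so $V$ is harmonic off $\Omega\cup S$. It is positive above the real axis, so $V$ has a local minimum at each interior point of the arcs $\Omega$ and $S$, and satisfies the sub-mean inequality there. The endpoints are removable by continuity. Thus $V\in\cU_t$.

Conversely, $V_t-V$ is bounded, subharmonic off $\Omega\cup S$, and nonpositive on $\Omega\cup S$. The two ends of the cylinder $X$ are removable for bounded subharmonic functions, so $V_t\le V$.

The function \eqref{Vstar} is the Green function of $[\cos\alpha,1]$ composed with $\cos z$. It vanishes on $\Omega$, is harmonic elsewhere, differs from $|y|$ by a bounded function, and has maximum $t_*$ on $\bbT$. The same argument identifies it with $V_t$ for $t\ge t_*$.

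Finally, for $s<t\le t_*$, the function $V_t-V_s$ is nonnegative and continuous, positive on $S$, and superharmonic on the connected set $X\setminus(\Omega\cup S)$. It is therefore positive off $\Omega$.
\end{proof}

For $\beta<\pi$, the region $D_t$ is a lens over $(-\beta,\beta)$. Near its right end, $V_t-t$ behaves like a negative multiple of $\re(\beta-z)^{3/2}$, so the lens has corners of angle $2\pi/3$. These lenses replace the Bernstein ellipses when the coefficients are required to stay bounded.

Lemma~\ref{l:BW}, applied with any fixed $t>t_*$, gives for large $n$
\begin{equation}\label{smallest}
\|p\|_\bbT\le Cn\,\E^{nt_*}\|p\|,\qquad p\in H_n .
\end{equation}
Thus no eigenvalue is discarded when $t>t_*$ and $n$ is large.

Now let $f$ be rational with no pole on $\Omega$, and let $z_j$ be its poles in the strip $|\re z|<\pi$. Suppose that $R_*=\min_jV_{t_*}(z_j)<t_*$. For $t\le t_*$ the region $D_t$ lies in this strip, so
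\[
R_f(t)=\min\big\{t,\ \min_jV_t(z_j)\big\}.
\]
This function is strictly increasing on $(0,t_*]$, and $R_f(t)=R_*$ for $t\ge t_*$. Theorem~\ref{t:rate}(iii) applies, with $q$ chosen to cancel the poles. Let $L=\log(1/\sqrt\epsilon)\to\infty$ with $n/L$ fixed. Up to factors $\E^{o(L)}$, we obtain three regimes.
\[
\begin{array}{l|c|c}
 & \|f-\cP_n^\epsilon f\|+\sqrt\epsilon & 1+\|\bm c_n^\epsilon\|\\ \hline
n<L/t_* & \E^{-nR_*} & \E^{n(t_*-R_*)}\\
L/t_*\le n\le L/\tau_f & \E^{-nR_f(L/n)} & \E^{L-nR_f(L/n)}\\
n>L/\tau_f & \E^{-L} & 1
\end{array}
\]
Only the upper right entry needs comment. In that regime the coefficients are those of the exact projection. Their norm is at least the norm obtained with the threshold $t_*$, and it obeys the upper bound of Theorem~\ref{t:rate}(ii) for every $t>t_*$.

By \eqref{Rmono}, $nR_f(L/n)$ is nondecreasing in $n$. The coefficients therefore rise to about $\E^{L(1-R_*/t_*)}$, and then fall back as the error approaches its floor.

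For a real pole at $x_0\in(\alpha,\pi)$ we have simply $\tau_f=t(x_0)$. Take $T=2$ and $x_0=3\pi/4$, one of the test cases in \cite{AH}. The exact projection converges with exponent $R_*\approx1.529$, the best exponent with bounded coefficients is $\tau_f\approx1.153$, and Theorem~\ref{t:free} guarantees any exponent below $\pi/4\approx0.785$. As the distance $a=x_0-\alpha$ tends to zero, \eqref{tbeta} and \eqref{Vstar} give
\[
\tau_f\sim\frac\pi2\,a,\qquad R_*\sim2\sqrt{a\cot(\alpha/2)} .
\]
So regularization can reduce the exponent by an arbitrarily large factor when a singularity is close to an endpoint.

As a check against published data, take $T=2$ and poles at $\pm\I\pi/4$. The predicted growth exponent of the exact coefficients is $t_*-R_*\approx1.7627-1.0854\approx0.677$. Table~1 of \cite{AH}, whose condition numbers correspond to $T=2$, lists the norms $2.32\cdot10^{10}$ and $1.13\cdot10^{22}$ for this function at $n=40$ and $n=80$. These give the exponent $0.673$.

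\subsection{Other frames}

The proof of Theorem~\ref{t:rate} is insensitive to algebraic factors. Suppose that $\Omega$ and $f$ are invariant under each reflection $x_j\mapsto-x_j$, and make the following changes.
\begin{itemize}
\item Restrict $H_n$ to functions that are even in each variable.
\item Replace Lebesgue measure on $\Omega$ by $\mu$, where $\mu$ has a bounded, almost everywhere positive density. Assume that balls of radius $r\le1$ centred on $\Omega$ have $\mu$-measure at least $cr^C$.
\item Replace $\|p\|_\bbT$ by a Hilbert norm that is equivalent to $\sup_\bbT|p|$ up to a power of $n$.
\end{itemize}
Lemma~\ref{l:BW} then holds with another power of $n$, by the same proof. So does the bound on $E_n$ from Proposition~\ref{p:direct}, after averaging $p$ over the reflections. Hence parts (i) and (ii) of Theorem~\ref{t:rate} remain valid. Through the substitution $u_j=\cos x_j$, this covers tensor-product Legendre and Chebyshev frames on compact Lipschitz domains in $(-1,1)^d$.

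It also covers Example~3 of \cite{AH} with the square-root weight. The truncated frame there consists of the first $N/2$ orthonormal Legendre polynomials in $u\in[-1,1]$ and their products with $\sqrt{1+u}$. Put $u=\cos2x$, with $x\in\Omega=[-\pi/2,\pi/2]$ and $\mathrm d\mu=|\sin2x|\,\mathrm dx$. An expansion $\sqrt{1+u}\,g(u)+h(u)$ becomes
\[
p(x)=\sqrt2\cos x\;g(\cos2x)+h(\cos2x),
\]
which is a general even element of $H_{N-1}$. The polynomials $g$ and $h$ are recovered from $p(x)\pm p(\pi-x)$. By the Bernstein and Nikolskii inequalities, the norm of their Legendre coefficients is equivalent to $\sup_\bbT|p|$ up to a factor $CN$. The rates for this frame are therefore given by Proposition~\ref{p:interval} with $\alpha=\pi/2$.

This also determines the growth of the condition number of its Gram matrix $\bm G_N$. The largest eigenvalue is bounded above and below. The smallest is bounded below by \eqref{smallest}, with another power of $n$. It is bounded above by testing with the Chebyshev polynomial $T_{N-1}(2\cos x-1)$, which has modulus at most $1$ on $\Omega$ and at least $\frac12\E^{(N-1)t_*}$ at $x=\pi$. Hence
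\[
\lim_{N\to\infty}\kappa(\bm G_N)^{1/N}=\E^{2t_*}=(3+2\sqrt2)^2\approx33.97 .
\]
The lower bound obtained in \cite{AH} was $4$, which its authors observed to be far from the true growth.

\section{Conclusions and further research}

For Fourier frames on domains with the cone condition, the geometric rate of regularized approximation is determined by analytic continuation, as in the classical theory. The difference is that the relevant regions depend on the ratio of $\log(1/\epsilon)$ to the degree, through an obstacle problem. These regions give the error, the best rate with bounded coefficients, and classes for which the truncated SVD is optimal. Regularization can cost a great deal in comparison with the exact projection. Above the floor $\sqrt\epsilon$, however, it never reduces the exponent below the distance to the nearest singularity, whatever the geometry.

Several questions remain. First, the results concern exponential rates. They say little about functions of finite smoothness, for which $R_f=0$, and we have not tried to optimize the powers of $n$. Second, $V_t$ has been found in closed form only for an interval. Its level sets near a curved boundary or a corner deserve study. Third, least-squares fitting on an equispaced grid with a fixed oversampling ratio should lead to a second constraint in \eqref{Vdef}. Finally, as in \cite{AH}, we have analysed the exact truncated SVD, and not the rounding errors made in computing it.

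\end{document}
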